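# Avoiding Disparity Amplification for Every Group at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A model exhibits *disparity amplification*, as defined by Yeom and Tschantz, if two protected groups differ more in its outputs than in the construct it predicts. We ask how accurate a model can be if it must avoid amplification however the groups are drawn. If the best unconstrained accuracy is $A$, then the accuracy that can be guaranteed is exactly $A\max(A,\frac1{m+1})$ with $m$ protected attributes, and exactly $A^2$ with all of them. The natural way to protect every group is to sample a label from the posterior and relabel it, and we determine how far this is from optimal. If the best such model has accuracy $S$ on a task with $k$ labels, then the optimum is at most $\min(3S^{2/3},4k^{1/4}S)$, and both exponents are sharp. Finally, for the stronger criterion proposed for numerical constructs, we find the exact amount of amplification that a nonconstant model must incur. It is the reciprocal of the contraction coefficient of the Markov chain that resamples the construct from the features.

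## 1 Introduction

A test for group discrimination begins with a choice of groups. This choice is often contested, and it may be made by an auditor long after the model is built. One would therefore like a guarantee that holds for every choice.

The usual tests offer little here. Only constant models satisfy demographic parity for all groups. The same is true of equalized odds whenever every label is possible for every person. The true risk score is calibrated for all groups defined by the features, but decisions made by thresholding it can have large disparities.

The criterion of Yeom and Tschantz [19] behaves differently. It allows the outputs for two groups to differ by as much as their *constructs* do, where the construct is the quantity that the model ought to predict. A model that draws its output from the posterior distribution of the construct reproduces the disparity of every group defined by the features, so it amplifies none. Thus, protecting all groups is feasible, and we can ask what it costs and how it is best done.

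We first find the cost in the worst case. For $m$ overlapping attributes, the guaranteed accuracy is $A\max(A,\frac1{m+1})$, where $A$ is the accuracy of the Bayes classifier. In particular, if $A\ge1/2$, protecting every attribute has the same worst-case cost as protecting one.

Our main result concerns individual tasks. Posterior sampling is optimal when the labels are balanced. On other tasks it can be improved by relabeling the sample, which gives every group the outcomes that it would receive from an equalized odds predictor. One might expect that nothing better is possible. We show that the optimum can exceed the best relabeling accuracy $S$ by an unbounded factor: it can be as large as a constant times $S^{2/3}$, and no larger. In terms of the number of labels $k$, the largest possible ratio has order $k^{1/4}$. The $S^{2/3}$ bound does not depend on groups tailored to the model, since it is forced by $O(S^{-1/3}\log k)$ attributes fixed in advance.

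We then turn to the stronger criterion of [19], which credits a model with a construct disparity only to the extent that the model responds to the construct. Posterior sampling no longer suffices, and we compute the least achievable amplification. For example, if jointly Gaussian features explain a quarter of the variance of the construct, then the worst-case amplification of every nonconstant model is at least fourfold.

## 2 Related Work

Yeom and Tschantz [19], building on the constructs and worldviews of Friedler et al. [8], introduce both criteria that we study. They fix one binary attribute. Their accuracy bounds describe the cost of imposing a test under the wrong worldview, and they place no limit on what the model knows about the construct. The cost in our work arises because the features predict the construct imperfectly.

The closest work on protecting all groups is that of Jalal et al. [10]. They prove that posterior sampling is the only image reconstruction method that achieves conditional proportional representation for every grouping. Their requirement is an equality and leaves one model, whereas ours is an inequality and leaves a family to optimize over. Kearns et al. [11] and Hébert-Johnson et al. [9] extend parity and calibration to rich classes of subgroups. For fixed groups, Zeng et al. [20] and Xian et al. [18] characterize optimal classifiers under approximate demographic parity.

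It is known that rounding a score can amplify disparities [14] and that sampling counteracts bias amplification [16]. Dong et al. [5] note that sampling balances every subgroup, and they show that it is suboptimal when only an aggregate distribution must be matched. The accuracy of sampling goes back to the nearest neighbor analysis of Cover and Hart [4]. To our knowledge, no earlier work bounds the accuracy of the *other* models that avoid amplification for every group.

Mathematically, relabeling corresponds to the Blackwell order on experiments [3], and our criterion is a centered version of the zonotope order, which is known to be weaker [2]. Theorems 5 and 7 quantify the difference for prediction accuracy. The proofs borrow a random-sign argument in the style of Dor [6], a truncation in the style of Klass [12], and the fourth moment method [1]. Section 8 uses the link between Lipschitz models and the earthmover distance from Dwork et al. [7]. The quantities that emerge there are those of Ollivier [13] and Rényi [15].

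## 3 Notation

As in [19], we write $X$ for the features, $Y'$ for the construct, $Y$ for the observed label, and $\hat Y$ for the output. A *task* is a joint distribution of $X$ and $Y'$. Until Section 8, the construct and the output take values in a set of $k$ labels, and we let
$$\eta_j(x)=\Pr[Y'=j\mid X=x],\qquad h_i(x)=\Pr[\hat Y=i\mid X=x].$$
We identify a model with $h$ and call it *constant* if $h(X)$ is almost surely constant. We treat functions of $X$ as random variables, write $\operatorname{sd}$ for the standard deviation, and let $t_+=\max(t,0)$.

An *attribute* is a nonconstant random variable $Z\in\{0,1\}$ such that $Z$, $Y'$, and $\hat Y$ are conditionally independent given $X$. It is described by $\zeta(x)=\Pr[Z=1\mid X=x]$. This includes every group defined by the features. It also includes groups that the model cannot see but that are related to the construct only through the features.

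**Example 1.** An employment service recommends one of many occupations to each client, and $Y'$ is the occupation that would suit the client best. Complaints may later come from groups defined by any combination of age, location, and work history.

**Example 2.** A university makes a binary admission decision from test results. The construct $Y'$ is a numerical measure of future success.

## 4 Preliminary Definitions

### 4.1 Disparity and Accuracy

For a categorical random variable $V$, its disparity is the total variation distance
$$D_Z(V)=\tfrac12\sum_v\big|\Pr[V=v\mid Z=1]-\Pr[V=v\mid Z=0]\big|.$$

**Definition 1 (Disparity Amplification [19]).** A model *amplifies* the attribute $Z$ if $D_Z(\hat Y)>D_Z(Y')$. More generally, for $\alpha\in[0,1]$, we call the model *$\alpha$-contracting* for $Z$ if $D_Z(\hat Y)\le\alpha D_Z(Y')$.

Thus, 0-contraction is demographic parity, and 1-contraction is the absence of amplification.

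Because no attribute is singled out, we measure accuracy over the whole population. The *accuracy* of a model is $\Pr[\hat Y=Y']=\sum_i\mathbb E[h_i\eta_i]$. Its unconstrained maximum is the *Bayes accuracy* $A=\mathbb E[\max_i\eta_i]$.

### 4.2 Sampling Models

**Definition 2 (Posterior Sampling and Relabeling).** *Posterior sampling* is the model $h=\eta$. A *relabeling model* draws a label from $\eta(X)$ and passes it through a fixed, possibly randomized, map from labels to labels.

A relabeling model gives each group the same output distribution as the predictor that applies the map to $Y'$ itself. That predictor satisfies equalized odds with respect to the construct. Since a randomized map cannot increase total variation distance, relabeling models amplify no attribute.

The best map sends $j$ to a label $i$ that maximizes $\mathbb E[\eta_i\eta_j]$, so the best accuracy of a relabeling model is
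$$S=\sum_j\max_i\mathbb E[\eta_i\eta_j].$$
Comparing with the identity map and the constant maps gives
$$S\ge\mathbb E\|\eta\|_2^2\ge A^2\qquad\text{and}\qquad S\ge\max_i\mathbb E[\eta_i].\tag{1}$$

## 5 A Criterion for Every Group

### 5.1 Universal Non-Amplification

**Definition 3 (Universal Non-Amplification).** A model is *universally non-amplifying* if it amplifies no attribute. We write $U$ for the supremum of the accuracies of such models.

By conditional independence,
$$\Pr[Y'=j\mid Z=1]-\Pr[Y'=j\mid Z=0]=\operatorname{Cov}(\eta_j,\zeta)/\operatorname{Var}(Z),$$
and the same identity holds for $\hat Y$ and $h$. Therefore, a model is $\alpha$-contracting for $Z$ exactly when $c=\zeta$ satisfies
$$\sum_i|\operatorname{Cov}(h_i,c)|\le\alpha\sum_j|\operatorname{Cov}(\eta_j,c)|.\tag{2}$$
This inequality is unaffected by shifting or rescaling $c$. Any bounded function $c$ of the features thus specifies an attribute, namely $\zeta=\frac12+tc$ for small $t>0$, whose constraint is (2).

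**Theorem 1.** *Let $E$ be the range of the covariance matrix of $\eta$. A model is $\alpha$-contracting for every attribute if and only if, almost surely,*
$$h-\mathbb E[h]=M(\eta-\mathbb E[\eta])$$
*for a linear map $M$ that satisfies $\|Mv\|_1\le\alpha\|v\|_1$ for all $v\in E$.*

*Proof.* Suppose that (2) holds for all bounded $c$. Let $r_i$ be the residual of the least squares regression of $h_i$ on $\eta$ and a constant. With $c=r_i$, the right-hand side of (2) is zero and the left-hand side is at least $\operatorname{Var}(r_i)$. Hence $r_i=0$, and $h$ has the stated affine form.

For any model of this form, $\operatorname{Cov}(h,c)=M\operatorname{Cov}(\eta,c)$. The vector $\operatorname{Cov}(\eta,c)$ always lies in $E$, and linear functions $c$ of $\eta$ produce all of $E$. Thus, (2) holds for all $c$ exactly when $M$ satisfies the norm bound. ∎

The map $M$ need not be a relabeling, and this freedom is useful even with two labels. Suppose that $\eta_1=0.9$ for three quarters of the population and $\eta_1=0.1$ for the rest. Then $A=0.9$ and $S=0.82$, but the model $h_1=\eta_1+0.1$ is universally non-amplifying and has accuracy $0.86$.

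### 5.2 Limitations

The conditional independence in our definition of an attribute cannot be dropped. If groups could depend on $Y'$ directly, Theorem 1 with features $(X,Y')$ would force $h(X)$ to be a function of $Y'$. The model would then be constant whenever all $\eta_j$ are positive.

Our results concern population distributions, and we do not address the estimation of $\eta$. The models are generally randomized, which is not acceptable in every application. Finally, avoiding amplification rules out only one form of discrimination, however many groups it covers.

## 6 The Accuracy of Non-Amplifying Models

Table 1 summarizes this section.

| Setting | Best accuracy without amplification | Result |
|---|---|---|
| $m$ attributes, worst task | $A\max(A,\frac1{m+1})$ | Theorem 2 |
| All attributes, worst task | $A^2$ | Theorem 2 |
| All attributes, balanced task | $\mathbb E\lVert\eta\rVert_2^2$ | Theorem 4 |
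| All attributes, any task | From $S$ to $\min(3S^{2/3},4k^{1/4}S)$, with sharp exponents | Theorems 5 and 7 |

*Table 1: The worst case is an infimum over tasks with Bayes accuracy $A$ and any number of labels.*

### 6.1 The Worst Case and the Number of Attributes

**Theorem 2.** *Let $m\ge1$, $\alpha\in[0,1]$, and $A\in(0,1]$. For any task with Bayes accuracy $A$ and any $m$ attributes, some model is $\alpha$-contracting for all of them and has accuracy at least*
$$A\left(\frac1{m+1}+\alpha\Big(A-\frac1{m+1}\Big)_+\right).\tag{3}$$
*Moreover, some model is $\alpha$-contracting for every attribute and has accuracy at least $\alpha A^2$. Neither bound can be increased for any values of the parameters.*

We begin with the case of demographic parity, which follows from a standard count of the nonzero coordinates of a vertex.

**Lemma 3.** *For any attributes $Z_1,\dots,Z_m$, some model satisfies demographic parity for each of them and has accuracy at least $A/(m+1)$.*

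*Proof of Lemma 3.* Let $X^*$ be the Bayes prediction and $\mu$ its distribution. For $i$ in the support of $\mu$, let
$$g_i=\mathbb E[(Z_1,\dots,Z_m)\mid X^*=i],\qquad a_i=\Pr[Y'=i\mid X^*=i].$$
Consider the polytope of distributions $\nu$ on this support with $\sum_i\nu_ig_i=\sum_i\mu_ig_i$. It is defined by nonnegativity and $m+1$ equations, so each vertex has at most $m+1$ nonzero coordinates. Write $\mu=\sum_bw_b\nu^b$ as a mixture of vertices.

When $X^*=i$, the model draws $B=b$ with probability $w_b\nu_i^b/\mu_i$. Given $B=b$, the distribution of $X^*$ is $\nu^b$, so $\mathbb E[Z_l\mid B]=\mathbb E[Z_l]$ and $B$ is independent of each $Z_l$. The model outputs a label $i$ that maximizes $\nu_i^Ba_i$. Its accuracy is at least
$$\sum_bw_b\max_i\nu_i^ba_i\ge\frac1{m+1}\sum_i\mu_ia_i=\frac A{m+1}.\qquad∎$$

*Proof of Theorem 2.* Use posterior sampling with probability $\alpha$ and the model of Lemma 3 otherwise. By (2), this mixture is $\alpha$-contracting for the $m$ attributes. By (1), its accuracy is at least $\alpha A^2+(1-\alpha)A/(m+1)$. The better of the mixture and the model of Lemma 3 attains (3). Mixing posterior sampling with a constant model instead gives accuracy at least $\alpha A^2$ and is $\alpha$-contracting for every attribute.

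For tightness, take an integer $N\ge1/A$ and let $X=(J,I)$ be uniform on $\{0,\dots,m\}\times\{1,\dots,N\}$. The labels are these pairs together with $N$ extra labels. Let $B_j$ be the set of pairs with first coordinate $j$, and let $b=\min(A,(1-A)/m)$. Given $X$, the construct is

- equal to $X$ with probability $A$,
- uniform on $B_j$ with probability $b$, for each $j\ne J$, and
- uniform on the extra labels with the remaining probability.

Every label other than $X$ has probability at most $1/N$, so the Bayes accuracy is $A$.

For $j=1,\dots,m$, take the attribute specified by $c_j=\mathbb 1[J=j]-\mathbb 1[J=0]$. The distributions of $Y'$ given $J=j$ and given $J=0$ are at total variation distance $A-b$. Let $Q_j$ be the distribution of $\hat Y$ given $J=j$. Then (2) implies $Q_j(B_j)\le Q_0(B_j)+\alpha(A-b)$. Since the sets $B_j$ are disjoint,
$$\Pr[\hat Y=X]\le\frac1{m+1}\sum_{j=0}^mQ_j(B_j)\le\frac{1+\alpha m(A-b)}{m+1}=\frac1{m+1}+\alpha\Big(A-\frac1{m+1}\Big)_+.$$
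The accuracy is at most $A\Pr[\hat Y=X]+1/N$. Letting $N\to\infty$ shows that (3) is tight, and then letting $m\to\infty$ shows that $\alpha A^2$ is tight. ∎

The two ends of the range of $\alpha$ behave differently. Under demographic parity, the guarantee tends to zero as attributes are added. Under non-amplification, it stops decreasing once $m\ge1/A-1$.

### 6.2 Balanced Tasks and Posterior Sampling

We now consider individual tasks. Call a task *balanced* if the functions $\eta_j$ all have the same mean and the same variance.

**Theorem 4.** *Every universally non-amplifying model satisfies*
$$\sum_i\operatorname{sd}(h_i)\le\sum_j\operatorname{sd}(\eta_j).\tag{4}$$
*Moreover, on a balanced task, posterior sampling has accuracy $U$.*

*Proof.* We use the classical Gaussian formula for the mean width of a zonotope. Let $e_1,\dots,e_n$ be an orthonormal basis of the span in $L^2$ of the centered functions $h_i$ and $\eta_j$. Let $c=\sum_sg_se_s$, where the $g_s$ are independent standard Gaussians. Each realization of $c$ is bounded, so it satisfies (2) with $\alpha=1$. If $f$ is any $h_i$ or $\eta_j$, the average of $|\operatorname{Cov}(f,c)|$ over $g$ is $\sqrt{2/\pi}\operatorname{sd}(f)$. Averaging (2) gives (4).

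On a balanced task with $\operatorname{sd}(\eta_j)=\sigma$, the accuracy is
$$\frac1k+\sum_i\operatorname{Cov}(h_i,\eta_i)\le\frac1k+\sigma\sum_i\operatorname{sd}(h_i)\le\frac1k+k\sigma^2=\mathbb E\|\eta\|_2^2,$$
which is the accuracy of posterior sampling. ∎

### 6.3 General Tasks and Relabeling

For any task, (1) gives $S\le U\le A\le S^{1/2}$. This upper bound makes no use of non-amplification. The next theorem gives the correct exponent.

**Theorem 5.** *For every task,*
$$U\le3S^{2/3}\qquad\text{and}\qquad U\le4k^{1/4}S.$$
*Moreover, for every $m\ge1$ there are $m$ attributes, depending only on the task, such that any model that amplifies none of them has accuracy at most $3S^{2/3}+\sqrt{8S\ln(2k)/m}$.*

The attributes are supplied by the following lemma.

**Lemma 6.** *Let $u_1,\dots,u_k$ be functions of $X$ with $0\le u_i\le\eta_i$, and let*
$$\Gamma=\sum_j\Big(\sum_i\mathbb E[\eta_ju_i]^2\Big)^{1/2}.$$
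*For every $m\ge1$, there are $m$ attributes such that any model that amplifies none of them satisfies*
$$\sum_i\operatorname{Cov}(h_i,u_i)\le2\Gamma+\sqrt{8S\ln(2k)/m}.$$

*Proof of Lemma 6.* Given signs $\varepsilon_{li}\in\{-1,1\}$ for $l\le m$ and $i\le k$, take the attributes specified by $c_l=\sum_i\varepsilon_{li}u_i$. We can approximately recover $u_i$ from these functions:
$$\frac1m\sum_l\varepsilon_{li}c_l=u_i+r_i,\qquad\text{where}\quad r_i=\frac1m\sum_l\sum_{i'\ne i}\varepsilon_{li}\varepsilon_{li'}u_{i'}.$$
Define two quantities that do not depend on the model:
$$\Phi=\frac1m\sum_l\sum_j|\operatorname{Cov}(\eta_j,c_l)|,\qquad R=\mathbb E\big[\max_i|r_i|\big].$$
Since $h$ is a probability vector, $|\sum_i\operatorname{Cov}(h_i,r_i)|\le2R$. If the model amplifies none of the attributes, (2) therefore gives
$$\sum_i\operatorname{Cov}(h_i,u_i)\le\frac1m\sum_l\sum_i\varepsilon_{li}\operatorname{Cov}(h_i,c_l)+2R\le\Phi+2R.$$

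Now choose the signs independently and uniformly. By Jensen's inequality and the triangle inequality,
$$\mathbb E_\varepsilon\Phi\le\sum_j\|\operatorname{Cov}(\eta_j,u)\|_2\le\Gamma+\|\mathbb E[u]\|_2\le2\Gamma,$$
where the last step uses $\mathbb E[u]=\sum_j\mathbb E[\eta_ju]$.

For fixed $i$, the products $\varepsilon_{li}\varepsilon_{li'}$ are independent uniform signs. Hence, for fixed $x$, each $r_i(x)$ is subgaussian with variance proxy $\sigma^2=\|u(x)\|_2^2/m$. The largest absolute value among $k$ such variables has expectation at most $\sigma\sqrt{2\ln(2k)}$. By (1), $\mathbb E\|u\|_2\le\sqrt S$, so
$$\mathbb E_\varepsilon R\le\sqrt{2S\ln(2k)/m}.$$
It remains to fix signs for which $\Phi+2R$ is at most its expectation. ∎

*Proof of Theorem 5.* Let $a=S^{2/3}$ and $u_i=(\eta_i-a)_+$. Because $(t-a)_+\le t^2/(4a)$, (1) gives $\sum_i\mathbb E[u_i]\le S/(4a)$. By the Cauchy–Schwarz inequality,
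$$\Gamma\le\sum_j\Big(\max_i\mathbb E[\eta_ju_i]\Big)^{1/2}\Big(\sum_i\mathbb E[\eta_ju_i]\Big)^{1/2}\le\Big(S\sum_i\mathbb E[u_i]\Big)^{1/2}\le\tfrac12S^{2/3}.$$
We also have $\eta_i\le a+u_i$ and, by (1), $\sum_i\mathbb E[h_i]\mathbb E[u_i]\le S$. Thus, for a model that amplifies none of the attributes of Lemma 6,
$$\sum_i\mathbb E[h_i\eta_i]\le a+S+\sum_i\operatorname{Cov}(h_i,u_i)\le3S^{2/3}+\sqrt{8S\ln(2k)/m}.$$
This proves the last statement. Letting $m\to\infty$ gives $U\le3S^{2/3}$.

For the remaining bound, let $h$ be universally non-amplifying. Set $\theta=k^{-1/4}\sqrt S$, and let $H$ be the set of labels with $\operatorname{sd}(\eta_i)>\theta$. Since $\sum_i\operatorname{Var}(\eta_i)\le S$, we have $|H|\le\sqrt k$. Apply Lemma 6 with $u_i=\eta_i$ for $i\in H$ and $u_i=0$ otherwise. Then $\Gamma\le\sqrt{|H|}\,S$, and letting $m\to\infty$ gives
$$\sum_{i\in H}\operatorname{Cov}(h_i,\eta_i)\le2k^{1/4}S.$$
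For the other labels, (4) gives
$$\sum_{i\notin H}\operatorname{Cov}(h_i,\eta_i)\le\theta\sum_j\operatorname{sd}(\eta_j)\le\theta\sqrt{kS}=k^{1/4}S.$$
Adding $\sum_i\mathbb E[h_i]\mathbb E[\eta_i]\le S$ bounds the accuracy by $4k^{1/4}S$. ∎

In particular, $\lceil8S^{-1/3}\ln(2k)\rceil$ attributes chosen before the model is built already limit its accuracy to $4S^{2/3}$.

### 6.4 Outperforming Every Relabeling Model

A single family of tasks shows that both exponents in Theorem 5 are sharp.

**Theorem 7.** *For every prime $q\ge5$, there is a task with*
$$k=q^4+q^2,\qquad A=q^{-2},\qquad S\le5q^{-3},\qquad U\ge A/24.$$
*In particular, $U\ge S^{2/3}/72$ and $U\ge k^{1/4}S/122$.*

Each person in this task has a few likely labels and many unlikely ones, and the unlikely labels carry most of the probability. They differ enough between any two groups to justify predicting a likely label a constant fraction of the time. However, one unlikely label says little about which labels are likely, so relabeling performs poorly. We compare the disparities in the two kinds of labels using Lemma 8.

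**Lemma 8.** *Let $\xi_1,\dots,\xi_n$ be pairwise independent random variables with mean zero and finite supports. Let $\xi'_1,\dots,\xi'_n$ be 4-wise independent, with each $\xi'_s$ distributed as $\xi_s$. Then $\mathbb E|\sum_s\xi_s|\le24\,\mathbb E|\sum_s\xi'_s|$.*

*Proof of Lemma 8.* Assume that the variables are not all zero, and let
$$v=\sum_s\mathbb E\big[\xi_s^2\,\mathbb 1[|\xi_s|\le1]\big],\qquad w=\sum_s\mathbb E\big[|\xi_s|\,\mathbb 1[|\xi_s|>1]\big].$$
The sum $v+w=\sum_s\mathbb E\min(\xi_s^2,|\xi_s|)$ varies continuously from $0$ to $\infty$ under rescaling, so we may assume that $v+w=1/16$. Split each $\xi_s$ according to whether $|\xi_s|\le1$, and center both parts. Pairwise independence then gives
$$\mathbb E\Big|\sum_s\xi_s\Big|\le\sqrt v+2w\le\frac38.$$
It thus suffices to show that $\mathbb E|\sum_s\xi'_s|\ge1/64$.

Let $a_s=\xi'_s\mathbb 1[|\xi'_s|\le1]$ and $b_s=\xi'_s-a_s$, and let $F=\sum_sa_s$ and $G=\sum_sb_s$. We have $\sum_s\Pr[b_s\ne0]\le w$. Since $\mathbb E[a_s]=-\mathbb E[b_s]$, we also have $\sum_s|\mathbb E[a_s]|\le w$. Pointwise,
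$$|F+G|\ge|F|+|G|-2|F|\sum_s\mathbb 1[b_s\ne0].\tag{5}$$
We bound the expectations of these three terms in turn.

First, $V=\operatorname{Var}(F)$ satisfies $v-w^2\le V\le1/16$. Because $|a_s-\mathbb E[a_s]|\le17/16$, 4-wise independence gives
$$\mathbb E(F-\mathbb EF)^4\le3V^2+(17/16)^2V\le4V.$$
By Hölder's inequality, $V^3\le(\mathbb E|F-\mathbb EF|)^2\cdot4V$. Hence $\mathbb E|F|\ge\frac12\mathbb E|F-\mathbb EF|\ge(v-w^2)/4$.

Second, $|G|\ge\sum_s|b_s|\big(1-\sum_{t\ne s}\mathbb 1[b_t\ne0]\big)$ pointwise, so $\mathbb E|G|\ge w-w^2$.

Third, condition on $b_s\ne0$. Then $a_s=0$, while the other $a_t$ keep their distributions and remain pairwise independent. Thus $\mathbb E[F^2\mid b_s\ne0]\le v+w^2\le1/16$, and the subtracted term in (5) has expectation at most $w/2$.

Combining these bounds,
$$\mathbb E|F+G|\ge\frac v4+\frac w2-\frac54w^2\ge\frac{v+w}4=\frac1{64}.\qquad∎$$

*Proof of Theorem 7.* Let $X$ be a uniformly random point of $\mathbb F_q^2$. There is one *line label* for each of the $q^2$ polynomials of degree at most 1, and a separate *curve label* for each of the $q^4$ polynomials of degree at most 3. We write $X\in f$ if $X$ lies on the graph of $f$. For a line label $L$ and a curve label $f$, set
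$$\eta_L=q^{-2}\,\mathbb 1[X\in L],\qquad\eta_f=(1-1/q)\,q^{-3}\,\mathbb 1[X\in f].$$
Each point lies on $q$ lines and $q^3$ curves, so these probabilities sum to one and $A=q^{-2}$.

To bound $S$, write $S=\sum_j\Pr[Y'=j]\max_i\mathbb E[\eta_i\mid Y'=j]$. Given $Y'=j$, the point $X$ is uniform on the graph of $j$. If $j$ has degree 2 or 3, it meets each line in at most 3 of its $q$ points, so the maximum is at most $3q^{-3}$. The other labels have total probability at most $1/q+1/q^2\le2/q$, and for them the maximum is at most $q^{-2}$. Hence $S\le5q^{-3}$.

Our model outputs a uniformly random line through $X$ with probability $1/24$, and a fixed curve label otherwise. Its accuracy is at least $q^{-2}/24$. To verify (2), let $c$ be any function on $\mathbb F_q^2$, shifted to have mean zero. Let $N_d$ be the average of
$$\Big|\sum_{s\in\mathbb F_q}c(s,f(s))\Big|$$
over all polynomials $f$ of degree at most $d$. Direct computation gives
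$$\sum_i|\operatorname{Cov}(h_i,c)|=\frac{N_1}{24q},\qquad\sum_j|\operatorname{Cov}(\eta_j,c)|=\frac1q\Big(\frac1qN_1+\Big(1-\frac1q\Big)N_3\Big).$$
For a uniformly random $f$, the variables $c(s,f(s))$ are pairwise independent when $d=1$ and 4-wise independent when $d=3$, with the same marginals in both cases. Their means add up to zero, so centering each of them leaves their sum unchanged. Lemma 8 gives $N_3\ge N_1/24$, and (2) follows with $\alpha=1$.

The last statement follows from $S^{2/3}\le3q^{-2}$ and $k^{1/4}S\le5.05\,q^{-2}$. ∎

A large ratio $U/S$ requires many labels and low accuracy, because $U/S\le\min(4k^{1/4},1/A)$.

## 7 Connection to Hybrid Worldviews

The *$\alpha$-Hybrid worldview* of [19] assumes that $D_Z(Y')=\alpha D_Z(Y)$. It motivates the *$\alpha$-disparity test*, which requires that $D_Z(\hat Y)\le\alpha D_Z(Y)$. Here we take attributes to be conditionally independent of $Y$ as well. With $Y$ in place of $Y'$, Theorem 1 describes the models that pass this test for every attribute, and Theorem 2 gives the exact worst-case cost in observed accuracy.

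It may seem restrictive to use the same $\alpha$ for all attributes, since the observations could be more biased against some groups than others. For binary labels, this is forced. Suppose that every attribute satisfies a hybrid worldview with its own parameter in $[0,1]$. Then $D_Z(Y')\le D_Z(Y)$ for all $Z$. The proof of Theorem 1 uses only the two conditional distributions given $X$, so it yields
$$\Pr[Y'=1\mid X]=\lambda\Pr[Y=1\mid X]+b$$
for some constants $b$ and $\lambda\in[-1,1]$. The $|\lambda|$-Hybrid worldview then holds for every attribute.

## 8 The Stronger Notion of Disparity Amplification

Now let $\hat Y$ be binary, and write $h(x)=\Pr[\hat Y=1\mid X=x]$. The construct takes values in a complete separable metric space $(\mathcal Y',d)$ and has a finite first moment. Let $W_Z(Y')$ be the earthmover distance between its distributions given $Z=0$ and $Z=1$. By Kantorovich–Rubinstein duality [17], this is the supremum of $\mathbb E[f(Y')\mid Z=1]-\mathbb E[f(Y')\mid Z=0]$ over 1-Lipschitz functions $f$.

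We write $\operatorname{Lip}(f)$ for the least Lipschitz constant of a function that equals $f$ almost surely. Let $\ell(y)=\Pr[\hat Y=1\mid Y'=y]$ and $\rho^*_\ell=\operatorname{Lip}(\ell)$. The stronger criterion of [19] finds amplification when $D_Z(\hat Y)>\rho_\ell^*W_Z(Y')$. It is vacuous when $\rho^*_\ell=\infty$, so we exclude that case.

**Definition 4 (Amplification Factor).** The *amplification factor* of a model with $\rho^*_\ell<\infty$ is the infimum of all $\lambda\ge0$ such that $D_Z(\hat Y)\le\lambda\rho^*_\ell W_Z(Y')$ for every attribute. It is infinite if there is no such $\lambda$.

Define
$$Pf(x)=\mathbb E[f(Y')\mid X=x],\qquad Tf(y)=\mathbb E[Pf(X)\mid Y'=y].$$
The operator $T$ describes the Markov chain that starts from a construct value, draws features given that value, and then draws a new value given the features. Its *contraction coefficient* is
$$\tau=\sup\{\operatorname{Lip}(Tf):\operatorname{Lip}(f)\le1\}.$$
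For finite $\mathcal Y'$, the number $1-\tau$ is the smallest coarse Ricci curvature of the chain in the sense of Ollivier [13].

**Theorem 9.** *If $0<\tau<\infty$, the infimum of the amplification factors of nonconstant models is exactly $1/\tau$. Moreover, the infimum is attained when $\mathcal Y'$ is finite.*

The proof rests on a counterpart of Theorem 1.

**Lemma 10.** *Let $0\le L<\infty$. A model satisfies $D_Z(\hat Y)\le L\,W_Z(Y')$ for every attribute if and only if $h=Pf$ almost surely for some $L$-Lipschitz function $f$.*

*Proof of Lemma 10.* Let $\mathcal L$ be the set of 1-Lipschitz functions with $\mathbb E[f(Y')]=0$. They are all dominated by the integrable function $y\mapsto\mathbb E[d(y,Y')]$. By separability and equicontinuity, every sequence in $\mathcal L$ has a pointwise convergent subsequence, which then converges in $L^1$. Thus $\mathcal L$ is compact in $L^1$, and $P\mathcal L$ is compact, convex, and symmetric.

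By duality and the computation that led to (2), the condition in the lemma says that
$$\operatorname{Cov}(h,c)\le L\max_{f\in\mathcal L}\operatorname{Cov}(Pf,c)$$
for all bounded $c$. By the Hahn–Banach separation theorem in $L^1$, this holds exactly when $h-\mathbb E[h]\in L\cdot P\mathcal L$. The constant $\mathbb E[h]$ can be absorbed into $f$. ∎

*Proof of Theorem 9.* Suppose that a nonconstant model satisfies the inequality in Definition 4. By Lemma 10, $h=Pf$ with $\operatorname{Lip}(f)\le\lambda\rho^*_\ell$. Since $h$ is nonconstant, $\rho^*_\ell>0$. Moreover, $\ell=Tf$, so $\rho^*_\ell\le\tau\lambda\rho^*_\ell$ and $\lambda\ge1/\tau$.

Conversely, let $0<t<\tau$, and choose a 1-Lipschitz $f$ with $\operatorname{Lip}(Tf)>t$. Let $f_n$ be $f$ clipped to $[-n,n]$, so that $Tf_n\to Tf$ in $L^1$. The $t$-Lipschitz functions form a closed set in $L^1$ because $\mathcal L$ is compact. Hence $\operatorname{Lip}(Tf_n)>t$ for some $n$. The model $h=\frac12+Pf_n/(2n)$ then has $t/(2n)<\rho^*_\ell\le\tau/(2n)$, so it is nonconstant. By Lemma 10,
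$$D_Z(\hat Y)\le\frac{W_Z(Y')}{2n}\le\frac1t\,\rho^*_\ell W_Z(Y').$$
Letting $t\to\tau$ proves the first statement. If $\mathcal Y'$ is finite, a bounded $f$ attains the supremum that defines $\tau$, and the same construction gives the factor $1/\tau$. ∎

When $\tau<1$, every nonconstant model therefore violates the stronger criterion for some attribute. For example, let $X$ and $Y'$ be jointly Gaussian, with $Y'$ standardized and a fraction $R^2\in(0,1)$ of its variance explained by $X$. Then $Tf(y)=\mathbb E[f(R^2y+\sqrt{1-R^4}\,g)]$ for a standard Gaussian $g$, so $\tau=R^2$.

Imperfect prediction alone does not force a violation. Let $Y'$ be uniform on $\{1,2,3,4\}$, and let $X=Y'\pm\frac12$ with an independent fair sign. Then $T$ maps the identity function to $(1.25,2,3,3.75)$, so $\tau\ge1$. The model $h=(\mathbb E[Y'\mid X]-1)/3$ satisfies the stronger criterion for every attribute.

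Yeom and Tschantz also suggest tightening their criterion by replacing the construct with $\ell(Y')$, which normalizes the Lipschitz constant to one. The answer then no longer depends on the metric. Let $r$ be the *maximal correlation* [15] of $X$ and $Y'$, which is the supremum of the correlations between a function of one and a function of the other. Equivalently, $r$ is the norm of $P$, and of its adjoint, on mean-zero functions in $L^2$.

**Theorem 11.** *If a nonconstant model satisfies $D_Z(\hat Y)\le\lambda W_Z(\ell(Y'))$ for every attribute, then $\lambda r^2\ge1$. Moreover, if $\mathcal Y'$ is finite and $r>0$, some nonconstant model attains $\lambda=1/r^2$.*

*Proof.* Apply Lemma 10 with $\ell(Y')$ as the construct. We get $h=P(\phi\circ\ell)$ for a $\lambda$-Lipschitz function $\phi$, so
$$\operatorname{sd}(h)\le r\operatorname{sd}(\phi\circ\ell)\le r\lambda\operatorname{sd}(\ell)\le r^2\lambda\operatorname{sd}(h).$$
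Dividing by $\operatorname{sd}(h)$ gives the first statement.

For the second, $T=P^*P$ has a mean-zero eigenfunction $f$ with eigenvalue $r^2$, which we scale so that $|f|\le\frac12$. The model $h=\frac12+Pf$ has $\ell=\frac12+r^2f$, so it is nonconstant. It equals $P(\phi\circ\ell)$ for the $r^{-2}$-Lipschitz function $\phi(t)=\frac12+(t-\frac12)/r^2$, and Lemma 10 applies. ∎

## 9 Conclusion

A model can avoid disparity amplification without knowing which groups are protected. We found the exact worst-case cost of doing so, and we showed that the best such model can outperform every relabeled posterior sample, up to a sharp two-thirds power law. Under the stronger criterion, the least amplification is $1/\tau$, or $1/r^2$ for a finite construct after normalization.

In Example 1, the employment service can protect every group defined by its features through posterior sampling, and this is optimal if the task is balanced. If many unlikely occupations carry much of the probability, another model may be far more accurate with the same protection. In Example 2, if success and the test score are jointly Gaussian with correlation $1/2$, every admission rule that uses the score has an amplification factor of at least four. A university that adopts the stronger criterion must therefore decide which groups it applies to.

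Theorem 5 shows that the easily computed quantity $S$ approximates $U$ within a factor of $4k^{1/4}$. Whether an efficient algorithm can do substantially better on explicitly given finite tasks remains open.
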